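# Hitting or avoiding balls: a short proof in fixed dimension

Claude

*Autonomous unpublished manuscript*

Crama and Ibaraki proved that, in fixed dimension $d$, a point of a box lying in as few or as many as possible of $n$ given balls can be found in polynomial time. The balls are either all open or all closed. We give a short proof of this result whose only algorithmic tool is sorting. One recursion solves the four variants in $O(n^d\log n)$ real operations (square roots allowed), with no general position assumption. This matches the bound of Crama and Ibaraki for two variants and improves their $O(n^{d+2})$ bound for the other two. We also give brief proofs of their NP-hardness results and one-dimensional lower bounds.

## 1. Introduction

This paper concerns the location of a point in a box $Q\subseteq\mathbb R^d$ so as to minimize or maximize the number of given balls that contain it. Such questions arise in product positioning, where a ball represents the products that a group of customers would buy [3].

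The main result of Crama and Ibaraki [4, theorems 6–9] is that these problems are polynomial when $d$ is fixed. Their proof has three parts. Minimum covering is solved in $O(n^{d+2})$ time by constructing the power diagrams of all orders. Maximum covering is solved within the same bound by combining these diagrams with linear-time convex quadratic programming. Finally, two lemmas on representative sets, each with three cases, yield $O(n^d\log n)$ for the two variants that have an optimal solution on a boundary.

We replace the three parts by one procedure: *solve the problem on each boundary, and then search the line or circle that crosses this boundary perpendicularly at the point found.* The procedure builds no diagram or arrangement, and it calls no optimization routine.

Passing to boundaries and sorting along circles is an old idea. For closed balls it appears in Drezner [5] and in [3, 4]. Petručeņa [9] recently combined it with cuttings to obtain the faster bound $O(n^d)$ for maximum covering by congruent closed balls, with $d\ge2$ and no box. The closest precedents for open sets are the following two. Johnson and Preparata [7] treat closed and open hemispheres by recursion on the dimension, perturbing boundary solutions in the open case. Petković, Pokrajac and Latecki [8] use a recursion based on inversion to decide whether closed caps cover a sphere. Like us, they argue from a point that lies on only one boundary. Our contribution is the observation that one perpendicular search per boundary makes the same recursion exact for all four problems, even when boundaries touch or coincide.

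Section 2 defines the problems. Sections 3 and 4 briefly reprove the hardness results and lower bounds of [4]. Section 5 contains the entire proof of the main result, theorem 4, and can be read directly after section 2. Section 6 recalls the sharper bound available for the special case of feasibility, for which we claim no simplification.

## 2. Definitions and problems

Let $Q=\{x\in\mathbb R^d\mid l_j\le x_j\le u_j,\ j=1,\dots,d\}$ be nonempty. Let $B_1,\dots,B_n$ be balls with centers $c_i$ and radii $r_i\ge0$, either all closed or all open. The problems are:

**Feasibility:** Does some point of $Q$ lie in none of the balls?

**Minimum covering:** Find a point of $Q$ lying in the fewest balls.

**Maximum covering:** Find a point of $Q$ lying in the most balls.

As in [4], the four covering problems are called MIN-CLOSED, MIN-OPEN, MAX-CLOSED and MAX-OPEN, according to the type of the balls. Running times count arithmetic operations, comparisons and square roots (see remark 1), and constants may depend on $d$. In statements about NP, the dimension is part of the input, and the box, the centers and the squared radii are rational.

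## 3. NP-hardness

**Theorem 1.** The feasibility problem is NP-complete, even for two balls. Hence MIN-CLOSED and MIN-OPEN are NP-hard.

*Proof.* Membership in NP is shown in section 6. Given positive integers $a_1,\dots,a_d$, the NP-complete problem PARTITION asks for $y\in\{-1,1\}^d$ with $a\cdot y=0$. Let $M=\max_j a_j$ and $Q=[-1,1]^d$, and take the two balls
$$M(d-\|x\|^2)\pm a\cdot x\ge \tfrac12 ,$$
or their interiors. A solution $y$ lies in neither ball. Conversely, suppose that $x\in Q$ lies in neither, and let $y$ be a nearest vertex of $Q$. Since $|y_j-x_j|=1-|x_j|\le1-x_j^2$, we have
$$|a\cdot y|\le|a\cdot x|+M(d-\|x\|^2)\le\tfrac12 .$$
Thus the integer $a\cdot y$ is zero. □

Forcing a point toward the vertices of a cube by means of its norm is a classical device; compare Freund and Orlin [6]. Unlike the reduction in [4], this one involves large numbers.

**Theorem 2.** MAX-CLOSED and MAX-OPEN are NP-hard.

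*Proof.* Given a graph on $\{1,\dots,d\}$, let $Q=[0,1]^d$, and let $B_i$ be the ball
$$\|x\|^2+1\le(d+2)\Big(x_i-\sum_{j\text{ adjacent to }i}x_j\Big),$$
or its interior. The incidence vector of an independent set $I$ lies in $B_i$ for all $i\in I$. Conversely, $x\in Q\cap B_i$ implies $x_i>x_j$ for every neighbor $j$ of $i$. So the balls containing a point of $Q$ are indexed by an independent set. The optimal value is therefore the independence number, which is NP-hard to compute. □

## 4. Lower bounds in one-dimensional space

Ben-Or [1] proved that an algebraic computation tree, or an algebraic decision tree of fixed order, needs depth $\Omega(\log k-n)$ to recognize a set $W\subseteq\mathbb R^n$ with $k$ connected components. We apply this as he does for element distinctness. If $W$ contains all permutations of $(1,\dots,n)$ and no point with two equal coordinates, then $k\ge n!$.

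**Theorem 3.** For $d=1$, the feasibility and covering problems require $\Omega(n\log n)$ operations in these models.

*Proof.* For feasibility, and hence for minimum covering, take radii $(1+1/n)/2$ and $Q=[\frac12,n+\frac12]$. Let $W$ consist of the vectors of centers for which $Q$ is covered. It contains the permutations. It contains no point with equal coordinates, because $n-1$ of the intervals have total length less than $n$.

For maximum covering, take radii $1/3$ and $Q=[1,n]$. The vectors of centers in $Q^n$ with optimal value 1 form a set with the same two properties. In both cases, the value of an optimal point is computed in $O(n)$ further operations. □

Theorem 4 below shows that these bounds are tight.

## 5. Sections and $d$-dimensional problems

Consider $N$ functions of the form
$$f_i(x)=\alpha_i\|x\|^2+b_i\cdot x+\gamma_i. \tag{1}$$
They define *regions* $R_i=\{f_i\le0\}$ in the *closed case*, and $R_i=\{f_i<0\}$ in the *open case*. Balls, complements of balls and halfspaces are regions. The *depth* of a point is the number of indices $i$ for which it lies in $R_i$.

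**Lemma 1.** Each covering problem reduces to finding a deepest point of the affine hull of $Q$, with $N=O(n)$ regions.

*Proof.* Take the balls for maximum covering, and their complements for minimum covering. For every $j$ with $l_j<u_j$, add $n+1$ copies of each of the halfspaces $x_j\ge l_j$ and $x_j\le u_j$, with strict inequalities in the open case. A point in all the added halfspaces is deeper than any point outside one of them. So we optimize over $Q$ in the closed case, and over its relative interior in the open case. The latter loses nothing, since a finite intersection of open sets that meets $Q$ also meets its relative interior. □

For $m\ge1$, an *$m$-surface* is either an affine subspace of dimension $m$, or a sphere of positive radius in an affine subspace of dimension $m+1$. Its *geodesics* are its lines or its great circles, respectively. A *0-surface* consists of one or two points.

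On an affine subspace, a function (1) keeps its form in Cartesian coordinates. On a sphere it agrees with an affine function, because $\|x\|^2$ does. This gives the following familiar fact.

> (∗) If a function (1) vanishes somewhere, but not everywhere, on an $m$-surface $S$, then its zero set $T$ in $S$ is a point or an $(m-1)$-surface. If $m\ge2$ and $T$ is not a point, then $T$ divides $S$ into two *sides*, and the function is negative on one and positive on the other.

For $m\ge2$, the *sections* of $S$ are the sets $T$ obtained in this way from $f_1,\dots,f_N$, together with one arbitrarily chosen hyperplane or equator $T_0$ of $S$.

A deepest point of a line or circle $C$ can be found in $O(N\log N)$ time. Indeed, each $f_i$ vanishes identically on $C$ or has at most two zeros there. Sort these zeros along $C$, and visit in order the zeros and one point in each gap that they leave. Compute the first depth directly. On reaching or leaving a zero, update the depth by retesting only the functions that contributed this zero. We call this routine SCAN$(C)$.

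**Procedure DEEP$(S)$** (to find a deepest point of $S$):

> **if** $S$ is a point **then return** it;
> **if** $S$ is a line or a circle **then return** SCAN$(S)$;
> **for** each section $T$ of $S$ **do**
> &emsp;**begin**
> &emsp;&emsp;$y_T\leftarrow$ DEEP$(T)$;
> &emsp;&emsp;$C_T\leftarrow$ the geodesic of $S$ perpendicular to $T$ at $y_T$ (any geodesic through $y_T$ if $T$ is a point);
> &emsp;&emsp;$p_T\leftarrow$ SCAN$(C_T)$
> &emsp;**end**;
> **return** a deepest one of the points $p_T$.

**Proposition 1.** In both the closed and the open case, DEEP$(S)$ returns a deepest point of any $m$-surface $S$ with $m\ge1$.

*Proof.* We use induction on $m$, the case $m=1$ being settled by SCAN. Let $m\ge2$, and let $x$ be a deepest point of $S$. It suffices to find, on some $C_T$, a point as deep as $x$. If $x$ lies on a section $T$, then $y_T$ is such a point. So assume that $x$ lies on no section.

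Let $X$ consist of the one-point sections and the points common to two distinct sections. By (∗), $X$ is a finite union of surfaces of dimension at most $m-2$. The shortest geodesic arcs from $x$ to the points of $T_0$ form a smooth $(m-1)$-parameter family and are disjoint apart from $x$. Hence almost all of them avoid $X$. Follow one of these until it first meets a section, say at $z$. Then $z$ lies on exactly one section $T$, and $T$ is not a point.

Let $K=\{i\mid x\in R_i,\ z\notin R_i\}$. By induction,
$$\operatorname{depth}(y_T)\ \ge\ \operatorname{depth}(z)\ \ge\ \operatorname{depth}(x)-|K|. \tag{2}$$
If $K$ is empty, we are done. Otherwise, consider any $i\in K$. The function $f_i$ is not identically zero on $S$, so it has no zero on the arc before $z$. Since $f_i(x)\le0\le f_i(z)$, we get $f_i(z)=0$. As $z\notin R_i$, we are in the open case. Moreover, the section defined by $f_i$ contains $z$, so it is $T$. By (∗), $R_i\cap S$ is exactly the side of $T$ that contains $x$.

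Now move $y_T$ slightly along $C_T$ into this side. The point leaves no region, because the regions are open. It enters $R_i$ for every $i\in K$, and none of these regions contained $y_T$. By (2), it becomes at least as deep as $x$. □

We can now state the main result.

**Theorem 4.** For every fixed $d\ge1$, MIN-CLOSED, MIN-OPEN, MAX-CLOSED and MAX-OPEN, and hence also the feasibility problem, can be solved in $O(n^d\log n)$ time and $O(n)$ space.

*Proof.* By lemma 1 and proposition 1, it suffices to run DEEP on the affine hull of $Q$. Each section and each geodesic $C_T$ is computed in constant time by linear algebra and square roots. There are at most $N+1$ sections, so the time $t_m$ needed for an $m$-surface satisfies
$$t_1=O(N\log N),\qquad t_m\le(N+1)\big(t_{m-1}+O(N\log N)\big).$$
Thus $t_m=O(N^m\log N)$, where $m\le d$ and $N=O(n)$. Each level of the recursion uses $O(N)$ space. □

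**Remark 1.** Apart from counters, every number computed arises from a bounded number of input values by a bounded number of operations. Square roots can therefore be kept in symbolic form, since the sign of $a+b\sqrt c$ is determined by the signs of $a$, $b$ and $a^2-b^2c$. Each comparison then takes a bounded number of rational operations, and the optimal point is returned in radicals. For rational data and fixed $d$, the algorithm is thus also polynomial in the bit model.

## 6. A faster algorithm for feasibility

Theorem 5 of [4] gives a better bound for feasibility alone. We include it for completeness. The argument is that of [4], written in lifted coordinates, and it still relies on a substantial geometric algorithm. We use Chazelle's theorem [2] in its dual form: for fixed $D$, the vertices of a polyhedron in $\mathbb R^D$, given by $N$ inequalities and an interior point, can be listed in $O(N\log N+N^{\lfloor D/2\rfloor})$ time.

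**Theorem 5.** In fixed dimension $d$, the feasibility problem can be solved in $O(n\log n+n^{\lceil d/2\rceil})$ time.

*Proof.* We may assume that $n\ge1$, and we substitute out the coordinates with $l_j=u_j$. Consider
$$P=\{(x,s)\mid x\in Q,\ \ s\ge2c_i\cdot x-\|c_i\|^2+r_i^2\ \ (i=1,\dots,n)\}.$$
The center of $Q$, with $s$ large, gives an interior point. We have
$$\max_{(x,s)\in P}\big(\|x\|^2-s\big)=\max_{x\in Q}\ \min_i\big(\|x-c_i\|^2-r_i^2\big).$$
An uncovered point exists exactly when this value is positive (closed balls) or nonnegative (open balls). The function $\|x\|^2-s$ is convex and decreases along the only recession direction of $P$. Its maximum is therefore attained at a vertex, and it suffices to list the vertices. □

For rational data, a vertex of $P$ has polynomial size even when $d$ varies. This is the certificate required in theorem 1.

## 7. Discussion

Theorem 4 extends to balls with nonnegative weights. In (2), replace $|K|$ by the total weight of $K$. In lemma 1, give each added halfspace a weight exceeding that of all the balls together.

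The box can also be replaced by a full-dimensional polyhedron given by $q$ inequalities. With the same weighting, the running time becomes $O((n+q)^d\log(n+q))$.

Finally, the proof uses the assumption of [4] that all balls have the same type. In a mixed family, the last step of proposition 1 could move $y_T$ out of a closed region, and we make no claim about that case.
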